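# When Is Asynchrony Free? Stale Synchronous FedAvg with Unbounded, Data-Dependent Delays

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated learning systems can save the work of slow participants by aggregating their updates late. The convergence theorem of REFL supports this practice when all updates have the same delay. In deployments, however, delays have long tails and depend on the data that produced the update. We extend the theorem to arbitrary delay distributions and arbitrary dependence between an update and its delay, without filtering updates or bounding gradients. The cost is one new term, a truncated variance of the delay. For identically distributed learners and small target error, we show that the resulting round complexity is exact for every delay distribution. In the same setting we determine the best complexity of any algorithm, and attain it by making early updates wait.

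## 1 Introduction

In federated learning (FL), a server trains a model with the help of many devices, some of which report late. REFL, the system of Abdelmoniem, Sahu, Canini and Fahmy [1], aggregates late updates instead of wasting them. Its main theorem concerns Stale Synchronous FedAvg, in which $n$ participants per round take $K$ local steps and every update arrives $\tau$ rounds late. The theorem bounds the average squared gradient norm after $T$ rounds by

$$
O\left(\sigma\sqrt{\frac{L\Delta}{nKT}}+\max\left\{\sqrt{\tau\Big(n\tau+\frac MK\Big)},\ 1+\frac{M}{nK}\right\}\frac{L\Delta}{T}\right).\tag{1}
$$

Here $L$ is the smoothness constant, $\Delta$ is the initial gap (which we have restored in the second term), and $(M,\sigma^2)$ describe the noise. The leading term does not involve $\tau$, so asynchrony is said to be free.

This model omits two features that motivate REFL itself. Completion times have long tails, and stragglers may hold data unlike that of fast learners. Later analyses remove the maximum delay from such bounds, but usually treat a delay as uninformative about its update.

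We let the delay $d$ have any distribution and depend in any way on the learner and the samples it draws. Our contributions are as follows.

1. **A general convergence theorem.** Theorem 1 covers unbounded, data-dependent delays and heterogeneous learners. Delay enters through a central value $\tau$ and the truncated variance $\mathbb E\min\{1,(d-\tau)^2/h^2\}$, where $1/h$ is the normalized step size. For a constant delay and a tuned server step, it improves the factor $\sqrt n\,\tau$ in (1) to $\tau$.
2. **An optimal aggregation rule.** Holding each update until it reaches a prescribed age replaces the truncated variance by a tail probability (Theorem 2). No update is discarded.
3. **Matching lower bounds for every delay distribution.** In the i.i.d. setting of [1] and for small target error, no algorithm beats the holding rule (Theorem 3). No step sizes make Stale Synchronous FedAvg beat our bound for it (Theorem 4). Only universal constants are lost.

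As a consequence, the rate $T^{-1/2}$ survives data-dependent delays if and only if $\Pr(d>k)=O(1/k)$.

## 2 Background

### 2.1 Federated Learning with Stale Updates

The goal is to minimize $f=\frac1m\sum_{j=1}^m f_j$, where $f_j$ is the loss of learner $j$. A *job* is one participant's local training in one round.

> **Algorithm 1: Stale Synchronous FedAvg** (local step $\gamma$, server step $\eta$)
>
> For $t=0,\dots,T-1$:
> 1. Launch jobs $i=1,\dots,n$, each on a uniformly sampled learner.
> 2. Job $(t,i)$ sets $y_{t,0}^i=x_t$ and runs $y_{t,k+1}^i=y_{t,k}^i-\gamma g_{t,k}^i$ for $k=0,\dots,K-1$, where $g_{t,k}^i$ is a stochastic gradient of its learner's loss at $y_{t,k}^i$.
> 3. Its update $y_{t,K}^i-x_t$ arrives at the end of round $t+d_{t,i}$.
> 4. The server sets $x_{t+1}=x_t+\frac\eta n\,(\text{sum of the updates arriving in round }t)$.

When all delays equal $\tau$, this is Algorithm 2 of [1]. The pseudo-code there has $\eta=\gamma$ and the analysis has $\eta=1$. We leave $\eta$ free, which covers both. We use the same error measure as [1]:

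$$
\mathcal R=\frac1{nKT}\sum_{t<T}\sum_{i\le n}\sum_{k<K}\mathbb E\|\nabla f(y_{t,k}^i)\|^2 .
$$

### 2.2 Existing Guarantees

For delayed SGD, Stich and Karimireddy [2] obtain a delay term proportional to the maximum delay. Delay-adaptive steps and filtering reduce this to the average delay, the number of workers, or a quantile [3–6]. Zhu and Wu [7] recently matched the delay-adaptive complexity with a constant step size.

Closest to our setting is the heterogeneous result of Koloskova, Stich and Jaggi [4], in which each client has its own speed. Their constant-step bound contains a $T^{-2/3}$ term that couples delay with heterogeneity, and it also depends on the maximum delay.

## 3 The Case for Data-Dependent Delays

### 3.1 Late Updates & Bias

Suppose the noise in an update equals $\nu\sqrt{(1-q)/q}$ with probability $q$ and $-\nu\sqrt{q/(1-q)}$ otherwise. It has mean zero and variance $\nu^2$. Suppose also that the updates with the rare value are exactly the late ones. Then the punctual updates have bias at least $\nu\sqrt q$, however many of them are averaged. Discarding stragglers, which is safe for independent delays, now changes the point to which training converges.

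**Opportunity.** Algorithm 1 applies each update that arrives with the same weight, so the bias is eventually repaid. The analysis should measure how quickly this happens.

### 3.2 Long Tails & Virtual Iterates

The analysis of [1] compares $x_t$ with a virtual iterate that applies updates as soon as they are launched. The gap between the two is the sum of all updates in flight. With long tails, this sum contains arbitrarily old gradients and can grow without bound.

**Opportunity.** The virtual iterate need not remember old discrepancies. If it forgets them geometrically at the right rate, no update affects the gap for long.

## 4 Design and Analysis

### 4.1 Convergence Analysis

Let $\mathcal F_t$ contain everything about the jobs launched before round $t$, including their delays. Write $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal F_t]$. The letters $c$ and $C$ denote positive universal constants.

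**Assumption 1 (Smoothness).** Each $\nabla f_j$ is $L$-Lipschitz.

**Assumption 2 (Initial gap).** $f(x_0)-\inf f\le\Delta$.

**Assumption 3 (Noise).** A job on learner $j$ uses $g_k=\nabla f_j(y_k)+\xi_k$. Given $\mathcal F_t$, $j$ and $\xi_0,\dots,\xi_{k-1}$, the noise $\xi_k$ has mean zero and second moment at most $M\|\nabla f(y_k)\|^2+\sigma^2$.

**Assumption 4 (Heterogeneity).** $\frac1m\sum_j\|\nabla f_j(x)-\nabla f(x)\|^2\le\zeta^2$ for all $x$.

**Assumption 5 (Delays).** Given $\mathcal F_t$, the jobs of round $t$ are independent, and each delay has a fixed law $P$ on $\{0,1,\dots,\infty\}$. A delay may depend arbitrarily on its own job's learner and noise.

The setting of [1] is $\zeta=0$ with $P$ a point mass. That paper displays smoothness as a quadratic upper bound. We use the standard Lipschitz form, which is needed to compare gradients at two points.

Define

$$
\nu^2=\zeta^2+\frac{\sigma^2}K,\qquad \mu=\frac MK,\qquad \theta=\eta\gamma K,\qquad h=\frac1{\theta L},\qquad \beta=\gamma L\sqrt{K(K-1)}.
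$$

Thus $\nu^2$ is the variance of one job, $\theta$ is the effective step per round, and $\beta$ measures local drift. For $d\sim P$, let

$$
\Psi_\tau(h)=\mathbb E\min\left\{1,\frac{(d-\tau)^2}{h^2}\right\}.
$$

### 4.2 Convergence Result

**Theorem 1.** *There is a universal $c_0>0$ with the following property. Let Assumptions 1–5 hold, let $\tau\ge0$ be any integer, and suppose that*

$$
\frac{(\tau+1)^2}{h^2}+(1+\mu)\left(\frac1{nh}+\Psi_\tau(h)+\beta^2\right)\le c_0.\tag{2}
$$

*Then Algorithm 1 satisfies*

$$
\mathcal R\le\frac{32\,hL\Delta}{T}+C\nu^2\left(\frac1{nh}+\Psi_\tau(h)+\beta^2\right).\tag{3}
$$

**Overview of analysis.** We modify the perturbed iterate method [2, 8] by letting the error sequence leak. Let $U_{t,i}=\frac1K\sum_kg_{t,k}^i$, and set

$$
\bar U_t=\frac1n\sum_iU_{t,i},\qquad A_t=\frac1n\sum_{(s,i):\,s+d_{s,i}=t}U_{s,i}.
$$

Then $x_{t+1}=x_t-\theta A_t$. With $\lambda=1-1/h$, define

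$$
e_0=0,\qquad e_{t+1}=\lambda e_t+\theta(\bar U_t-A_t),\qquad \tilde x_t=x_t-e_t .
$$

These variables are $\mathcal F_t$-measurable at time $t$. Since $1-\lambda=\theta L$,

$$
\tilde x_{t+1}=\tilde x_t-\theta(\bar U_t-Le_t).\tag{4}
$$

The leak adds a bias $Le_t$. This is no larger than the error already allowed by evaluating gradients at $x_t$ rather than $\tilde x_t$.

We take $c_0\le1/8$, so (2) gives $h>1$ and $(1+2\mu)\beta^2\le1/4$. All second moments below are finite, by induction and Assumptions 1 and 3. The first lemma is a standard drift estimate, in the style of [9].

**Lemma 1.** *For a job of round $t$, let $g=\nabla f(x_t)$ and $\rho^2=L^2\max_{k<K}\mathbb E_t\|y_k-x_t\|^2$. Then*

$$
\rho^2\le4\beta^2\big((1+2\mu)\|g\|^2+\nu^2\big).
$$

*Moreover $U=g+\Xi+r$, where $\mathbb E_t\Xi=0$, $\ \mathbb E_t\|\Xi\|^2\le2\nu^2+4\mu\|g\|^2$ and $\mathbb E_t\|r\|^2\le\rho^2$.*

*Proof.* Let $\Gamma=2\|g\|^2+2\rho^2$, which bounds $\mathbb E_t\|\nabla f(y_k)\|^2$ for $k<K$. We have

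$$
\frac{x_t-y_k}{\gamma}=\Big(k\nabla f_j(x_t)+\sum_{l<k}\xi_l\Big)+\sum_{l<k}\big(\nabla f_j(y_l)-\nabla f_j(x_t)\big).
$$

For $k<K$, the first part has second moment at most

$$
k^2(\|g\|^2+\zeta^2)+k(\sigma^2+M\Gamma)\le K(K-1)(\|g\|^2+\nu^2+\mu\Gamma).
$$

The second part has second moment at most $k^2\rho^2$. Hence $\rho^2\le2\beta^2\big((1+2\mu)(\|g\|^2+\rho^2)+\nu^2\big)$, and rearranging gives the first claim.

Now put

$$
\Xi=\nabla f_j(x_t)-g+\frac1K\sum_k\xi_k,\qquad r=\frac1K\sum_k\big(\nabla f_j(y_k)-\nabla f_j(x_t)\big).
$$

Then $\mathbb E_t\Xi=0$, $\mathbb E_t\|r\|^2\le\rho^2$ and $\mathbb E_t\|\Xi\|^2\le\nu^2+\mu\Gamma$. Finally, $\Gamma\le4\|g\|^2+8\beta^2\nu^2$ and $8\mu\beta^2\le1$. ∎

Let $G$, $V$, $R$ and $S$ be the averages, over $t<T$ and $i\le n$, of

$$
\mathbb E\|\nabla f(x_t)\|^2,\qquad \mathbb E\|\Xi_{t,i}\|^2,\qquad \mathbb E\rho_{t,i}^2,\qquad L^2\mathbb E\|e_t\|^2,
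$$

respectively. Lemma 1 gives

$$
V\le2\nu^2+4\mu G,\qquad R\le4\beta^2\big((1+2\mu)G+\nu^2\big),\qquad \mathcal R\le2G+2R.\tag{5}
$$

**Lemma 2.** $\displaystyle G\le\frac{4hL\Delta}T+18S+4R+\frac4{nh}(V+R)$.

*Proof.* Let $b_t=\mathbb E_t\bar U_t-Le_t$. By (4), smoothness and $\theta L\le1$,

$$
\mathbb E_tf(\tilde x_{t+1})\le f(\tilde x_t)-\frac\theta2\|\nabla f(\tilde x_t)\|^2+\frac\theta2\|b_t-\nabla f(\tilde x_t)\|^2+\frac\theta{2h}\mathbb E_t\|\bar U_t-\mathbb E_t\bar U_t\|^2 .
$$

Here $\|b_t-\nabla f(\tilde x_t)\|\le2L\|e_t\|+\frac1n\sum_i\rho_{t,i}$. By conditional independence, the last expectation is at most $\frac2{n^2}\sum_i(\mathbb E_t\|\Xi_{t,i}\|^2+\rho_{t,i}^2)$. Summing over $t$,

$$
\frac1T\sum_t\mathbb E\|\nabla f(\tilde x_t)\|^2\le\frac{2hL\Delta}T+8S+2R+\frac2{nh}(V+R).
$$

Conclude using $\|\nabla f(x_t)\|^2\le2\|\nabla f(\tilde x_t)\|^2+2L^2\|e_t\|^2$. ∎

The next lemma is a form of the Schur test. It is what allows a delay to depend on its update.

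**Lemma 3.** *Let $\kappa_j(d)$, $j\ge1$, be real numbers with $\sum_j|\kappa_j(d)|\le a(d)$ for a bounded function $a$. Let $Z_{s,i}$ be square-integrable random vectors, and put*

$$
X_t=\frac1n\sum_{s<t}\sum_i\mathbb E_s\big[\kappa_{t-s}(d_{s,i})Z_{s,i}\big].
$$

*Then, almost surely,*

$$
\sum_{t<T}\|X_t\|^2\le\mathbb E[a(d)^2]\cdot\frac1n\sum_{s<T}\sum_i\mathbb E_s\|Z_{s,i}\|^2 .
$$

*Proof.* By Cauchy–Schwarz, with the convention $0/0=0$,

$$
\|X_t\|^2\le\Big(\frac1n\sum_{s<t,\,i}\mathbb E_s\big[|\kappa_{t-s}(d_{s,i})|\,a(d_{s,i})\big]\Big)\Big(\frac1n\sum_{s<t,\,i}\mathbb E_s\Big[\frac{|\kappa_{t-s}(d_{s,i})|}{a(d_{s,i})}\|Z_{s,i}\|^2\Big]\Big).
$$

By Assumption 5, the first factor equals $\sum_{j\le t}\mathbb E[|\kappa_j(d)|a(d)]\le\mathbb E[a(d)^2]$. Sum the second factor over $t$ and use $\sum_j|\kappa_j(d)|/a(d)\le1$. ∎

**Lemma 4.** $\displaystyle S\le\frac{18}{nh}(G+V+R)+24\,\Psi_0(h)(G+R)+12\,\Psi_\tau(h)V$.

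*Proof.* Unrolling the recursion for $e_t$ gives

$$
Le_t=\frac1{nh}\sum_{s<t}\sum_iw_{t-s}(d_{s,i})\,U_{s,i},\qquad w_j(d)=\lambda^{j-1}-\lambda^{j-1-d}\,\mathbf 1\{j>d\}.
$$

Note that $w_j(0)=0$ and $|w_j(d)|\le1$. For $d<d'$, sum separately over $d<j\le d'$ and $j>d'$ to get

$$
\sum_j|w_j(d)-w_j(d')|\le2h(1-\lambda^{d'-d})\le2\min\{h,d'-d\}.\tag{6}
$$

In particular, $\sum_jw_j(d)^2\le2h$.

Split each summand $w_j(d)U$ into three parts:

$$
\big(w_j(d)U-\mathbb E_s[w_j(d)U]\big)+\mathbb E_s\big[w_j(d)(g+r)\big]+\mathbb E_s\big[(w_j(d)-w_j(\tau))\,\Xi\big].
$$

This identity uses $\mathbb E_s\Xi=0$. We bound the time-averaged second moment of each of the three resulting sums.

- The first parts are orthogonal across jobs. They contribute at most $\frac2{nh}$ times the average of $\mathbb E\|U\|^2$, hence at most $\frac6{nh}(G+V+R)$.
- For the second parts, (6) lets us apply Lemma 3 with $a(d)=2\min\{h,d\}$. They contribute at most $4\Psi_0(h)\cdot2(G+R)$.
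- For the third parts, take $a(d)=2\min\{h,|d-\tau|\}$. They contribute at most $4\Psi_\tau(h)V$.

Adding these bounds and multiplying by 3 proves the lemma. ∎

*Proof of Theorem 1.* Let $\Lambda=\frac1{nh}+\Psi_\tau(h)+\beta^2$. Combine Lemmas 2 and 4 with (5), using $\Psi_0(h)\le\min\{1,\ 2\Psi_\tau(h)+2\tau^2/h^2\}$. This gives a universal $C_1$ such that

$$
G\le\frac{4hL\Delta}T+C_1\Big(\frac{\tau^2}{h^2}+(1+\mu)\Lambda\Big)G+C_1\Lambda\nu^2 .
$$

Take $c_0=\min\{1/8,1/(2C_1)\}$. By (2), the middle term is at most $G/2$, so $G\le8hL\Delta/T+2C_1\Lambda\nu^2$. Finally, (5) gives $\mathcal R\le4G+8\beta^2\nu^2$. ∎

**Corollary 1.** *If $v^2=\mathbb E(d-\tau)^2$ is finite, suitable step sizes give*

$$
\mathcal R=O\left(\nu\sqrt{\frac{L\Delta}{nT}}+\Big(\frac{\nu vL\Delta}{T}\Big)^{2/3}+\Big(1+\tau+\frac\mu n+v\sqrt{1+\mu}\Big)\frac{L\Delta}T\right).
$$

*Proof.* Use $\Psi_\tau(h)\le v^2/h^2$. Choose $\gamma$ so that $\beta^2\le1/(nh)$, and $\eta$ so that

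$$
h=C\Big(1+\tau+\frac\mu n+v\sqrt{1+\mu}\Big)+\sqrt{\frac{\nu^2T}{nL\Delta}}+\Big(\frac{\nu^2v^2T}{L\Delta}\Big)^{1/3}.\qquad∎
$$

**Significance of results.** For $v=\zeta=0$, Corollary 1 is (1) with the maximum replaced by $1+\tau+M/(nK)$. This special case also follows from [2] by letting $\gamma\to0$.

The new content of Theorem 1 lies in the remaining delay laws. These may have infinite mean, and a small fraction of the updates may never arrive. The term $\nu^2\Psi_\tau(h)$ is entirely the cost of dependence. If the delay is independent of its job's learner and noise, the third parts in Lemma 4 vanish and this term drops out of (3).

When $\eta=1$, the drift term $\beta^2\nu^2$ can exceed the terms of (1). Lemma 7(a) shows that it is really present, for every $n$.

### 4.3 Mitigating the Impact of Dispersed Delays

Theorem 1 charges more for the spread of the delays than for their size. The server can reduce the spread by making updates *staler*.

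> **Holding rule with age $\tau_0$.** Apply an update launched in round $t$ at the end of round $t+\max\{d,\tau_0\}$, with its usual weight.

To state the effect, define

$$
Q(u)=\min\{k\ge0:\Pr(d>k)\le u\},\qquad H(u)=\inf\{h>0:\Psi_\tau(h)\le u\},
$$

with value $\infty$ when the set is empty. From here on, $\tau=Q(1/2)$ is the median delay, assumed finite. Fix a target error $\varepsilon$ with

$$
0<\varepsilon\le\min\Big\{L\Delta,\ \frac{c_0\,\nu^2}{6(1+\mu)}\Big\},\qquad\text{and put }u=\frac\varepsilon{\nu^2}.\tag{7}
$$

The two round complexities are

$$
T_{\rm plain}=\frac{L\Delta}\varepsilon\Big(1+\tau+\frac1{nu}+H(u)\Big),\qquad
T_{\rm opt}=\frac{L\Delta}\varepsilon\Big(1+\frac1{nu}+Q(u)\Big).
$$

**Theorem 2.** *Under Assumptions 1–5 and (7), suitable step sizes give $\mathcal R\le C\varepsilon$ in each of these cases:*

*(a) Algorithm 1 is run for $T\ge T_{\rm plain}$ rounds;*

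*(b) Algorithm 1 is run with holding age $Q(u)$ for $T\ge T_{\rm opt}$ rounds.*

*Proof.* In both cases choose $\beta^2\le u$.

For (a), take $h=\sqrt{2/c_0}\,(1+\tau)+1/(nu)+H(u)$. Each of $1/(nh)$, $\Psi_\tau(h)$ and $\beta^2$ is then at most $u$. So (2) follows from (7), and (3) gives the claim.

For (b), the holding rule is Algorithm 1 with delay $\max\{d,Q(u)\}$. The truncated variance of this delay about $Q(u)$ is at most $\Pr(d>Q(u))\le u$ for every $h$. Apply Theorem 1 with center $Q(u)$ and $h=\sqrt{2/c_0}\,(1+Q(u))+1/(nu)$. ∎

## 5 Evaluation of the Bounds

We evaluate Theorem 2 by asking two questions.

- Can any algorithm beat $T_{\rm opt}$?
- Can better step sizes make Algorithm 1 beat $T_{\rm plain}$?

The answer to both is no, for every law $P$.

### 5.1 Setup

Throughout this section $\zeta=0$, so $\nu^2=\sigma^2/K$. An *instance* consists of an objective, its noise, and a coupling of noise and delay that satisfy Assumptions 1–5. The dimension is unrestricted. Our instances do not use $M$, so the results hold for every $M\ge0$.

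An *algorithm* launches $n$ jobs per round, and each job makes $K$ adaptive gradient queries. A job's instructions may depend on a random seed and on everything that reached the server in earlier rounds. Its report may contain its whole transcript.

The output $\hat x$ may depend on all jobs launched in the $T$ rounds, even those not yet reported. Thus $\mathcal R$ is the error of a permitted output, namely a uniformly chosen query point.

### 5.2 A Lower Bound for All Algorithms

**Theorem 3.** *Let (7) hold, and suppose that*

$$
T<\frac{L\Delta}\varepsilon\max\Big\{4(1+Q(u)),\ \frac2{nu}\Big\}.
$$

*This holds in particular if $T<T_{\rm opt}$. Then every randomized algorithm has $\mathbb E\|\nabla f(\hat x)\|^2\ge c\varepsilon$ on some instance.*

**Overview of analysis.** We use a chain of hidden directions, following [10, 11]. Odd links are revealed only by rare samples, and any job that draws such a sample is late. Even links are revealed in small pieces, so a lucky job cannot cross several links alone.

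Let $D=2\lceil4L\Delta/\varepsilon\rceil+1$, so that $8L\Delta/\varepsilon\le D\le11L\Delta/\varepsilon$. Write $x=(x^1,\dots,x^D)$ with $x^k\in\mathbb R^N$. Draw $v_1,\dots,v_D$ independently and uniformly from $\{\pm N^{-1/2}\}^N$.

Fix a smooth nondecreasing function $\psi$ that equals $0$ on $(-\infty,0.8]$ and $1$ on $[0.9,\infty)$. Define

$$
\pi(y)=\frac y{\sqrt{1+\|y\|^2}},\qquad z_k=\langle v_k,\pi(x^k)\rangle,\qquad \psi_k=\psi(z_k),\qquad\psi_0=1,
$$

$$
F(x)=\frac{\|x\|^2}{120}-\sum_{k=1}^D\psi_{k-1}(1+z_k).
$$

**Lemma 5.** *The gradient of $F$ is $C$-Lipschitz, and $F(0)-\inf F\le2D$. If $z_D<0.9$, then $\|\nabla F(x)\|\ge1/180$.*

*Proof.* The function $\langle v,\pi(\cdot)\rangle$ has value, gradient and Hessian bounded by $6\|v\|$ in every dimension. Each summand of $F$ involves at most two consecutive blocks, so the Hessian of $F$ is universally bounded. Also $F(0)=-1$ and $F\ge-2D$.

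Let $k$ be the first index with $z_k<0.9$, so that $\psi_{k-1}=1$. Write $y=x^k$, $z=z_k$ and $r=\sqrt{1+\|y\|^2}$. Let $g=\nabla_yz=(v_k-z\pi(y))/r$. Block $k$ of the gradient is

$$
\nabla_kF=y/60-ag\quad\text{for some }a\ge1.
$$

We have $\langle g,y\rangle=z/r^2$ and $\|g\|\ge\langle g,v_k\rangle=(1-z^2)/r>0$. Hence $\langle g,y\rangle/60\le\|g\|^2/2$. This is trivial for $z\le0$, and otherwise follows from $1/60\le0.19^2/2$.

Pairing $\nabla_kF$ with $g$ gives $\|\nabla_kF\|\ge a\|g\|/2$. Therefore $\|y\|/60\le\|\nabla_kF\|+a\|g\|\le3\|\nabla_kF\|$, which settles the case $\|y\|\ge1$. If $\|y\|<1$, then $\|g\|\ge2^{-3/2}$, and so $\|\nabla_kF\|\ge2^{-5/2}$. ∎

**The oracle.** A sample replaces each $v_k$ by a *mask* $\hat v_k$ of one of two types.

- *Flag mask.* The sample is flagged with probability $u/K$. Set $\hat v_k=(K/u)v_k$ if it is flagged, and $\hat v_k=0$ otherwise.
- *Cell mask.* Split the coordinates into $b\le K/u$ equal cells. The sample selects a uniform cell, and $\hat v_k$ is $b$ times the restriction of $v_k$ to that cell.

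In both cases $\mathbb E\hat v_k=v_k$ and $\mathbb E\|\hat v_k-v_k\|^2\le K/u$. Samples are i.i.d., and their flags and cells are independent of the $v_k$.

The *frontier* of $x$ is $k=1+\max\{l:z_l>0.8\}$, where $\max\emptyset=0$. If $k>D$, the oracle returns $\nabla F(x)$. Otherwise, the summands of $F$ beyond the $k$-th have zero gradient at $x$. The oracle then returns the gradient of

$$
\frac{\|x\|^2}{120}-\sum_{l<k}\psi_{l-1}(1+z_l)-\psi_{k-1}\big(1+\langle\hat v_k,\pi(x^k)\rangle\big),
$$

with $k$ held fixed. The answer is unbiased, and its error has norm at most $C\|\hat v_k-v_k\|$.

**Lemma 6.** *Suppose the delays are independent of the $v_k$. Suppose also that, once the flags, cells, delays and seed are fixed, each query point and the output can be given a level in $\{1,\dots,D\}$ such that:*

*(i) no point depends on an answer to a query of higher level;*

*(ii) for a point of level $k$, the masks $\hat v_k$ of the level-$k$ queries on which it depends together expose at most half of the coordinates.*

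*Here dependence includes chains of reports. Then, for large $N$, some choice of the $v_k$ gives $\mathbb E\|\nabla F(\hat x)\|^2\ge1/(2\cdot180^2)$.*

*Proof.* Consider an ideal run in which the frontier of a level-$k$ query is computed from $z_1,\dots,z_{k-1}$ only. Its answer is then a function of the query point, $v_1,\dots,v_{k-1}$ and $\hat v_k$.

Condition on the flags, cells, delays and seed. By (i) and (ii), a level-$k$ point in the ideal run is a function of $v_1,\dots,v_{k-1}$ and a fixed set of at most $N/2$ coordinates of $v_k$.

For $l\ge k$, the exposed coordinates contribute at most $1/\sqrt2$ to $z_l$. The other coordinates are independent of the point. Hoeffding's inequality therefore gives $\Pr(z_l>0.8)\le\exp(-0.09^2N/2)$.

Take $N$ large enough that a union bound over all $nKT+1$ points and all $l$ gives probability at most $1/2$. Outside this event, the real and ideal runs coincide by induction, and $z_D(\hat x)\le0.8$. Apply Lemma 5 and average over the $v_k$. ∎

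*Proof of Theorem 3.* We assign levels in two cases.

*Case 1: $T<4(1+Q(u))L\Delta/\varepsilon$.* Use flag masks on odd blocks, and cell masks with $b=2K$ on even blocks. This is allowed because $u\le1/2$.

A job contains a flagged sample with probability at most $u$, while $\Pr(d\ge Q(u))\ge u$. We can therefore couple the delay with the samples so that it has law $P$ and every flagged job has $d\ge Q(u)$.

Divide time into windows $w=0,1,\dots$ of $1+Q(u)$ rounds each, with a single window if $Q(u)=\infty$. No job can see a flagged job other than itself from its own window. Give a query in window $w$ level $2w+2$ if an earlier sample of its job was flagged, and level $2w+1$ otherwise.

Condition (i) holds by construction. A point of level $2w+1$ depends only on unflagged queries of that level, and their masks are zero. A point of level $2w+2$ depends on fewer than $K=b/2$ queries of that level, all in its own job. So (ii) holds as well. There are at most $(D-1)/2$ windows, so the output can be given level $D$.

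*Case 2: $T<2L\Delta/(\varepsilon nu)$.* This is the sample bound of [11], which we rederive. Use independent delays, and cell masks with $b=\lfloor K/u\rfloor$ on all blocks.

List the queries by round, job and local step, followed by the output. Give consecutive groups of $\lceil b/2\rceil$ points the levels $1,2,\dots$. Conditions (i) and (ii) hold. The output has level at most $D$, because $\lceil b/2\rceil D\ge2KL\Delta/(u\varepsilon)>nKT$.

*Scaling.* Let $C_2\ge1$ dominate the constants in Lemma 5 and in the oracle's error. Put $a^2=\varepsilon/(22C_2^2)$ and $\ell=L/C_2$. Take $x_0=0$ and

$$
f(x)=\frac{a^2}\ell F(\ell x/a),
$$

and scale the oracle accordingly. Then $\nabla f$ is $L$-Lipschitz. The gap is at most $2Da^2/\ell\le\Delta$, and the variance is at most $a^2C_2^2K/u\le\sigma^2$. Lemma 6 gives error at least $a^2/(2\cdot180^2)$. ∎

### 5.3 A Lower Bound for Stale Synchronous FedAvg

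**Theorem 4.** *Let (7) hold and let $T<T_{\rm plain}$. For all $\gamma,\eta>0$, Algorithm 1 has $\mathcal R\ge c\varepsilon$ on some instance.*

The main step shows that data-dependent delays can turn mean-zero noise into an oscillating force. In this instance the noise law changes from round to round, as Assumption 3 permits.

**Lemma 7.** *For all $\gamma,\eta>0$, each of the following bounds holds on some quadratic instance.*

*(a) $\mathcal R\ge\frac18\min\{\beta,\frac12\}^2\nu^2$.*

*(b) If $\beta\le\frac12$, then $\mathcal R\ge\frac18\min\{1,\frac h{2T}\}L\Delta$.*

*(c) If $\beta\le\frac12$ and $\max\{h,\tau+1\}\le h'\le T/4$, then $\mathcal R\ge10^{-5}\nu^2\Psi_\tau(h')$.*

*Proof.* Take $f(x)=\frac\ell2|x|^2$ on $\mathbb C\cong\mathbb R^2$, with $\ell\le L$ and $\gamma\ell\sqrt{K(K-1)}\le1/2$. Let $q=1-\gamma\ell$. Then $q^k\in[\frac12,1]$ for $0\le k<K$, and

$$
y_k=q^kx_t-\gamma\sum_{l<k}q^{k-1-l}\xi_l,\qquad U=\bar q\,\ell x_t+\frac1K\sum_{l<K}q^{K-1-l}\xi_l,
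$$

where $\bar q=\frac1K\sum_{k<K}q^k\in[\frac12,1]$. Write $m_t=\ell\,\mathbb Ex_t$ and $p_k=\Pr(d=k)$. The first formula gives

$$
\mathcal R\ge\frac1{4T}\sum_{t<T}|m_t|^2.\tag{8}
$$

**(a)** Assume $K\ge2$, since otherwise $\beta=0$. Take independent noise of variance $\sigma^2$, and choose $\ell$ with $\gamma\ell\sqrt{K(K-1)}=\min\{\beta,\frac12\}$. Then $\mathbb E|\ell y_k|^2\ge\gamma^2\ell^2k\sigma^2/4$. Average over $k$.

**(b)** Take no noise, $\ell=L\min\{1,h/(2T)\}$ and $x_0=\sqrt{2\Delta/\ell}$. Then $m_{t+1}=m_t-\theta\ell\bar q\sum_{k\le t}p_km_{t-k}$. By induction, $m_0\ge m_t\ge(1-\theta\ell t)m_0\ge m_0/2$ for $t\le T$. Apply (8).

**(c)** Take $x_0=0$ and $\ell=Lh/h'$, so that $\theta\ell=1/h'$.

*Step 1: a test sequence.* For $\omega\in[0,1/h']$, define

$$
\varphi_t=e^{\mathrm i\omega t}\min\{1,(T-1-t)_+/h'\},\qquad\varphi_\infty=0.
$$

Then $|\varphi_t|\le1$ and $|\varphi_t-\varphi_{t-1}|\le2/h'$. Let $\varsigma_s$ be the standard deviation of $\varphi_{s+d}$ for $d\sim P$. We claim that for some $\omega$,

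$$
\varsigma_s^2\ge\Psi_\tau(h')/32\quad\text{for all }s\le T/2.\tag{9}
$$

Let $d'$ be an independent copy of $d$. If $s\le T/2$ and $d'\le\tau$, then $|\varphi_{s+d'}|=1$. Hence $|\varphi_{s+d}-\varphi_{s+d'}|^2\ge\sin^2(\omega(d-d'))$, where the right side is read as $1$ if $d=\infty$. Thus

$$
\varsigma_s^2\ge\tfrac12\mathbb E\big[\mathbf 1\{d'\le\tau\le d\}\sin^2(\omega(d-d'))\big],
$$

and this bound does not depend on $s$.

The average of $\sin^2(\omega y)$ over $\omega\in[0,1/h']$ is at least $\frac14\min\{1,y^2/h'^2\}$. On the event above, $d-d'\ge\max\{d-\tau,\tau-d'\}$. Since $\tau$ is a median,

$$
\mathbb E\big[\mathbf 1\{d'\le\tau\le d\}\min\{1,(d-d')^2/h'^2\}\big]\ge\Psi_\tau(h')/4 .
$$

This proves (9).

*Step 2: noise and delays.* Put $\chi_s(k)=(\varphi_{s+k}-\mathbb E\varphi_{s+d})/\varsigma_s$, or $0$ if $\varsigma_s=0$. In a job of round $s$, each step $l$ independently draws $d_l\sim P$ and is independently marked with probability $1/K$. Set $\xi_l=\sqrt K\sigma\chi_s(d_l)$ on marked steps, and $\xi_l=0$ on the others.

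The job's delay is $d_l$ for its first marked step. If no step is marked, it is a fresh draw from $P$. Assumptions 3 and 5 hold. Later marked steps have mean zero given the delay, so

$$
\mathbb E\Big[\frac1K\sum_lq^{K-1-l}\xi_l\ \Big|\ d\Big]=\kappa\nu\chi_s(d)
$$

for a constant $\kappa\ge\frac12(1-e^{-1})\ge\frac14$. Taking expectations in the server update gives

$$
\kappa\nu\sum_{k\le t}p_k\chi_{t-k}(k)=-h'(m_{t+1}-m_t)-\bar q\sum_{k\le t}p_km_{t-k}.\tag{10}
$$

*Step 3: testing the recursion.* Multiply (10) by $\overline{\varphi_t}$ and sum over $t\le T-2$. The left side becomes

$$
\kappa\nu\sum_s\mathbb E\big[\overline{\varphi_{s+d}}\,\chi_s(d)\big]=\kappa\nu\sum_s\varsigma_s\ge\frac{\nu T}8\sqrt{\frac{\Psi_\tau(h')}{32}} .
$$

On the right, sum by parts using $m_0=\varphi_{T-1}=0$. The result has modulus at most $3\sum_{t<T}|m_t|$. Cauchy–Schwarz and (8) finish the proof. ∎

*Proof of Theorem 4.* Suppose that $\mathcal R<c\varepsilon$ on every instance, for a sufficiently small $c$. Set $h'=T\varepsilon/(4L\Delta)$, so that $h'\le T/4$.

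Theorem 3 gives $h'\ge1+Q(u)\ge1+\tau$ and $h'\ge1/(2nu)$. Lemma 7(a) forces $\beta\le1/2$, and Lemma 7(b) then forces $h\le h'$. Lemma 7(c) now gives $\Psi_\tau(h')\le u$, so $H(u)\le h'$. Therefore

$$
T_{\rm plain}\le\frac{L\Delta}\varepsilon(h'+2h'+h')=T,
$$

a contradiction. ∎

### 5.4 Results for Specific Delay Laws

Theorems 2–4 determine the part of the error that additional participants cannot remove. The table gives orders as $u\to0$ and $T\to\infty$, with constants depending on the law and the problem parameters.

| Delay law | $H(u)$ | $Q(u)$ | Algorithm 1 | Holding rule (optimal) |
|---|---|---|---|---|
| Constant, positive | $0$ | $1$ | $T^{-1}$ | $T^{-1}$ |
| Bounded, not constant | $u^{-1/2}$ | $1$ | $T^{-2/3}$ | $T^{-1}$ |
| Geometric | $u^{-1/2}$ | $\log(1/u)$ | $T^{-2/3}$ | $T^{-1}\log T$ |
| Tail $k^{-\alpha}$, $\alpha>2$ | $u^{-1/2}$ | $u^{-1/\alpha}$ | $T^{-2/3}$ | $T^{-\alpha/(1+\alpha)}$ |
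| Tail $k^{-\alpha}$, $0<\alpha<2$ | $u^{-1/\alpha}$ | $u^{-1/\alpha}$ | $T^{-\alpha/(1+\alpha)}$ | $T^{-\alpha/(1+\alpha)}$ |

Algorithm 1 is thus already optimal for the heavy tails in the last row. For the lighter, non-constant laws in the table, holding updates improves this part of the error by a power of $T$.

**Corollary 2.** *Fix $P$ and all problem parameters, with $\sigma>0$ and $\zeta=0$. If $\Pr(d>k)=O(1/k)$, tuned Algorithm 1 has worst-case error $O(T^{-1/2})$. Otherwise no algorithm does.*

*Proof.* We have

$$
\Psi_\tau(h)\le\frac{\tau^2}{h^2}+\frac2{h^2}\int_0^hy\Pr(d>y)\,dy .
$$

The tail condition therefore gives $\Psi_\tau(h)=O(1/h)$, and Theorem 1 applies with $h=\sqrt T$. Conversely, error $O(T^{-1/2})$ and Theorem 3 imply $Q(u)=O(1/u)$, which is the tail condition. ∎

## 6 Discussion

**Delay laws that change over time.** A common law is not needed if the delays have an integrable envelope.

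**Proposition 1.** *In Assumption 5, require only that $\Pr(d_{t,i}>k\mid\mathcal F_t)\le\Pr(\bar d>k)$ for all $k$, where $\mathbb E\bar d<\infty$. Then Theorem 1 holds with $\tau=0$ and with $\mathbb E[\bar d\min\{\bar d,h\}]/h^2$ in place of $\Psi_0(h)$.*

*Proof.* The law was used only to bound the first factor in Lemma 3. For $\tau=0$, both applications have $\kappa_j=w_j$ and $a(d)=2\min\{d,h\}$.

Let $\bar w_j(d)=1$ for $j\le d$, and $\bar w_j(d)=|w_j(d)|$ for $j>d$. This function dominates $|w_j(d)|$, is nondecreasing in $d$, and satisfies $\sum_j\bar w_j(d)\le2d$. The first factor is therefore at most $4\mathbb E[\bar d\min\{\bar d,h\}]$. ∎

The new quantity is $o(1/h)$, so the leading term $\nu\sqrt{L\Delta/(nT)}$ is preserved.

**Staleness weights.** Several rules discussed in [1] multiply an update by a fixed bounded weight $W(d)\ge0$, such as $1/(d+1)$. Set $W(\infty)=0$. In the instance of Lemma 7(c), take $\chi_s$ to be the standardized version of $W(d)$, and insert the weights in (10). If $m_t$ converges, its limit satisfies

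$$
|m_\infty|\ge\frac{\nu\sqrt{\operatorname{Var}W(d)}}{4\,\mathbb EW(d)} .
$$

Such damping therefore leaves a bias that smaller steps do not remove.

**Limitations.** The upper bounds allow $\zeta>0$, but the lower bounds concern $\zeta=0$ and the range (7). With very little noise, a single chain of local steps can be faster. The tuning uses the problem parameters and the delay law. We do not cover outages that delay many jobs together, or REFL's adaptive boosting weights.

## 7 Related Work

**Stale updates.** Our analysis starts from perturbed iterates and error feedback [2, 8]. A decaying error memory appears as an algorithmic device in gradient quantization [12]. Here it is only a proof device. Buffered asynchronous FL has been analyzed under bounded staleness [13, 14], and clipping gives another way to remove the maximum delay [15].

**Average and quantile delays.** The guarantees of [3–7] replace the maximum delay by milder statistics. Filtering relies on delays being independent of the gradient noise, as [6] states explicitly. Theorem 3 shows that such an assumption is needed in our model. For an unbounded law, no bound of the form $\frac{L\Delta}\varepsilon\big(C_P+\frac C{nu}\big)$, with $C_P$ depending only on the law, can hold for all $n$ and $\varepsilon$.

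**Data-dependent delays.** Besides [4], Dahan et al. [16] study sample-dependent delays for a pool of workers with a momentum-based update. Their model and algorithm differ from ours. An accuracy-dependent quantile also governs bandits with reward-dependent delays [17], the closest precedent we know for $Q(u)$. The holding rule is analogous to a jitter buffer in networking.

**Lower bounds.** Chain functions, soft projections and rare informative samples come from [10, 11]. Arguments that follow the flow of information between parallel workers appear in [18, 19]. Spreading a hidden direction over many samples is used for finite sums in [20]. Our additions are the coupling of rare samples with the delay tail, the alternation of two mask types, and the oscillating instance of Lemma 7(c).

## 8 Conclusion

We extended the convergence theorem of Stale Synchronous FedAvg from one fixed delay to unbounded delays that may depend on the data. In the i.i.d. setting and for small target error, a truncated variance of the delay determines the algorithm's round complexity, and a tail quantile determines the best complexity possible. Holding early updates attains that optimum while still using every update that arrives.

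## References

[1] A. M. Abdelmoniem, A. N. Sahu, M. Canini, S. A. Fahmy. REFL: Resource-Efficient Federated Learning. EuroSys, 2023. arXiv:2111.01108.

[2] S. U. Stich, S. P. Karimireddy. The Error-Feedback Framework: Better Rates for SGD with Delayed Gradients and Compressed Updates. JMLR 21, 2020.

[3] A. Cohen, A. Daniely, Y. Drori, T. Koren, M. Schain. Asynchronous Stochastic Optimization Robust to Arbitrary Delays. NeurIPS, 2021.

[4] A. Koloskova, S. U. Stich, M. Jaggi. Sharper Convergence Guarantees for Asynchronous SGD for Distributed and Federated Learning. NeurIPS, 2022.

[5] K. Mishchenko, F. Bach, M. Even, B. Woodworth. Asynchronous SGD Beats Minibatch SGD Under Arbitrary Delays. NeurIPS, 2022.

[6] A. Attia, O. Gaash, T. Koren. Faster Stochastic Optimization with Arbitrary Delays via Asynchronous Mini-Batching. arXiv:2408.07503.

[7] P. Zhu, X. Wu. Delay-Independent Constant Stepsizes Suffice for Pure Asynchronous SGD. arXiv:2612.47628.

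[8] H. Mania, X. Pan, D. Papailiopoulos, B. Recht, K. Ramchandran, M. I. Jordan. Perturbed Iterate Analysis for Asynchronous Stochastic Optimization. SIAM Journal on Optimization 27(4), 2017.

[9] S. P. Karimireddy, S. Kale, M. Mohri, S. Reddi, S. U. Stich, A. T. Suresh. SCAFFOLD: Stochastic Controlled Averaging for Federated Learning. ICML, 2020.

[10] Y. Carmon, J. C. Duchi, O. Hinder, A. Sidford. Lower Bounds for Finding Stationary Points I. Mathematical Programming 184, 2020.

[11] Y. Arjevani, Y. Carmon, J. C. Duchi, D. J. Foster, N. Srebro, B. Woodworth. Lower Bounds for Non-Convex Stochastic Optimization. Mathematical Programming 199, 2023.

[12] J. Wu, W. Huang, J. Huang, T. Zhang. Error Compensated Quantized SGD and its Applications to Large-scale Distributed Optimization. ICML, 2018.

[13] J. Nguyen et al. Federated Learning with Buffered Asynchronous Aggregation. AISTATS, 2022.

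[14] M. T. Toghani, C. A. Uribe. Unbounded Gradients in Federated Learning with Buffered Asynchronous Aggregation. arXiv:2210.01161.

[15] S. Erickson, M. Johansson. Clipping Makes Distributed and Federated Asynchronous SGD Robust to Stragglers. arXiv:2606.13287.

[16] T. Dahan et al. Bringing Order to Asynchronous SGD: Towards Optimality under Data-Dependent Delays with Momentum. Preprint, 2026.

[17] T. Lancewicki, S. Segal, T. Koren, Y. Mansour. Stochastic Multi-Armed Bandits with Unrestricted Delay Distributions. ICML, 2021.

[18] B. Woodworth, J. Wang, A. Smith, B. McMahan, N. Srebro. Graph Oracle Models, Lower Bounds, and Gaps for Parallel Stochastic Optimization. NeurIPS, 2018.

[19] A. Tyurin, P. Richtárik. Optimal Time Complexities of Parallel Stochastic Optimization Methods Under a Fixed Computation Model. NeurIPS, 2023.

[20] Y. Peng, Z. Tang, W. Jia. Dense Weak Hiding: Closing Complexity Gaps in Nonconvex and PL Finite-Sum Optimization under Individual Smoothness. arXiv:2609.00045.
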